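\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{framed}
\usepackage[authoryear,round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\noindent{\LARGE Nearly Optimal Feature Selection\\[2mm] for All Isotropic Kernels at Once}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}{\bf Abstract}\end{center}
We give a deterministic, unsupervised feature selection method with provable guarantees for non-linear kernels. Given $n$ points in any dimension, it selects and rescales $O(n\log^7 n/\epsilon^2)$ of the original features in polynomial time. The kernel matrix of the reduced data is then a $(1\pm\epsilon)$ spectral approximation of the original one for every isotropic kernel simultaneously. This class contains the polynomial kernels of all degrees and the Gaussian, Laplace and Mat\'ern kernels of all bandwidths. The guarantee needs no ridge term and no assumption on the data. To our knowledge, the best previous bound of this kind was quadratic in $n$, even for a single Gaussian kernel. For data of rank $\rho$ we show that the optimal number of features is $\min\{\rho^2,\,n+\rho/\epsilon^2\}$ up to logarithmic factors. The main step is a stability theorem: after $O(n\log^3n)$ linear constraints are imposed on a perturbation of a Gram matrix, no Hadamard power amplifies its relative error by more than $O(\log^3 n)$. We derive prediction and risk bounds for regularized least squares classification, kernel interpolation and kernel ridge regression.

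\section{Introduction}
Feature selection replaces a dataset by a few of its own coordinates. The retained features keep their meaning, and the learning algorithm is run on them unchanged. For linear least squares methods the problem is well understood. \citet{PD15} used the spectral sparsification algorithm of \citet{BSS12} (BSS) to choose $O(n/\epsilon^2)$ features of $n$ data points, deterministically and without labels, so that the linear kernel matrix is preserved up to a factor $1\pm\epsilon$. They applied this to regularized least squares classification (RLSC) and ridge regression, and they closed by asking for provable feature selection for non-linear kernels.

The difficulty is that a non-linear kernel matrix is not a sum of contributions from individual features, and the non-linearity amplifies errors. A relative error $\epsilon$ in the linear kernel can become a factor $(1+\epsilon)^q$ in the polynomial kernel of degree $q$. In the Gaussian kernel it can become a factor close to $(1+\epsilon)^{n-2}$ (Section~\ref{sec:lev}). Running BSS with accuracy $\epsilon/n$ to compensate gives a bound of order $n^3/\epsilon^2$. This is worse than the $n(n+1)/2$ features with which Carath\'eodory's theorem preserves all inner products exactly.

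We show that only a nearly linear number of directions of perturbation are strongly amplified, and that this remains true when all degrees are considered together. A feature selection algorithm can afford to be exact in these directions. Up to logarithmic factors, the number of features needed in the worst case for the linear kernel therefore suffices for all isotropic kernels.

\section{Our Contributions}
Our main result (Theorem~\ref{thm:main}) is a deterministic polynomial-time algorithm which, for $n$ points of rank $\rho$, selects and rescales
$$r=O\left(n\log^3n+\rho\log^7 n/\epsilon^2\right)$$
features so that
$$(1-\epsilon)K\preceq\tilde K\preceq(1+\epsilon)K$$
for every isotropic kernel. Here $K$ and $\tilde K$ are the matrices of the same kernel on the original and the reduced data. The kernel, its degree or bandwidth, the regularization parameter and the labels may all be chosen after the features. The bound does not involve the number of original features, the radius of the data or a condition number.

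The algorithm rests on a stability theorem for Hadamard powers (Theorem~\ref{thm:stable}), whose proof has three parts. First, a linear combination of $n$ tensor powers splits into at most $n$ pieces, each of which agrees with a single tensor power in all but polylogarithmically many factors, up to a tiny error. Second, the leading error on all these pieces can be cancelled by a nearly linear number of equations. Third, a hierarchical clustering of the data reduces all degrees to $O(\log n)$ degrees.

For RLSC we bound the change in each prediction in terms of the posterior standard deviation at the test point (Theorem~\ref{thm:rlsc}). This includes the case of no regularization, and applies to test points supplied, without labels, to the selection step. For kernel ridge regression we bound the fixed design risk (Theorem~\ref{thm:risk}).

We also prove a lower bound of $\Omega(\min\{\rho^2,n+\rho/\epsilon^2\})$ features (Theorem~\ref{thm:lower}). The better of our algorithm and Carath\'eodory's theorem matches it up to logarithmic factors. Finally, leverage-score sampling can require $\Omega(n^2/\epsilon^2)$ samples for one Gaussian kernel (Theorem~\ref{thm:lev}), although it needs only $O(n\log n/\epsilon^2)$ for the linear kernel.

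\section{Background and Related Work}
\subsection{Notation}
Throughout, $n\ge2$ and $\epsilon\in(0,1/2]$. Implied constants and $c_0,c_1,c_2$ are absolute. Norms are Euclidean for vectors and spectral for operators. We write $\pm A\preceq B$ for $-B\preceq A\preceq B$, and $A\approx_\epsilon B$ for $\pm(A-B)\preceq\epsilon B$. The Hadamard (entrywise) product is $A\circ B$, the $q$th Hadamard power is $A^{\circ q}$, and $A^{\circ0}$ is the all-ones matrix.

The proofs take place in tensor powers of $\HH=\mathbb C^\rho$. Inner products are linear in the second argument. The space of symmetric tensors of order $k$ is $\Sym^k$, and $\Pi$ is the orthogonal projection onto it. The letter $\WW$ denotes an auxiliary finite-dimensional Hilbert space. An operator on some tensor factors is extended by the identity on the others, and $Y^{(j)}$ is the operator $Y$ acting on factor $j$. For $v\in\HH$, the contraction $C_v$ is defined by $C_v(x\otimes g)=\ip vx g$.

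For unit vectors $z,z'$ put $P_z=zz^*$, $Q_z=I-P_z$ and $\theta(z,z')=(1-|\ip z{z'}|^2)^{1/2}$. The non-zero eigenvalues of $P_z-P_{z'}$ are $\pm\theta(z,z')$, so $\theta$ obeys the triangle inequality. Also $\|P_z+P_{z'}\|=1+|\ip z{z'}|$. These two facts give
\begin{equation}\label{eq:angles}
Q_z\preceq 2Q_{z'}+2\theta(z,z')^2I,\qquad Q_z+Q_{z'}\succeq\tfrac12\theta(z,z')^2I .
\end{equation}
A tensor in $\HH^{\otimes k}\otimes\WW$ has \emph{exactly $e$ defects} with respect to $z$ if it lies in the eigenspace of $\sum_{j\le k}Q_z^{(j)}$ for the eigenvalue $e$. It has \emph{at most $L$ defects} if it is a sum of such tensors with $e\le L$.

\subsection{Matrix Sampling Formalism}
Let $X\in\RR^{d\times n}$ hold $n$ points with $d$ features, and let $\rho\ge1$ be its rank. A \emph{selection of $r$ features} is a vector $w\in[0,\infty)^d$ with $r$ non-zero entries. The reduced data matrix $\tilde X$ consists of the rows $j$ of $X$ with $w_j>0$, multiplied by $\sqrt{w_j}$. We put $G=X^TX$ and $\tilde G=\tilde X^T\tilde X$.

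Let $U\in\RR^{d\times\rho}$ contain the left singular vectors of $X$, and let $u_j^T$ be its rows, so that $\sum_ju_ju_j^T=I$. Let $\XX=(x_1,\dots,x_n)$ be the columns of $U^TX$. Then
\begin{equation}\label{eq:E}
G_{ab}=\ip{x_a}{x_b},\qquad \tilde G=G+\Delta,\qquad \Delta_{ab}=\ip{x_a}{Ex_b},
\end{equation}
where $E=E(w)=\sum_j(w_j-1)u_ju_j^T$. We also use (\ref{eq:E}) to define $\Delta$ and $\tilde G$ for an arbitrary real symmetric $\rho\times\rho$ matrix $E$. BSS achieves $\|E(w)\|\le\epsilon$ with $r=O(\rho/\epsilon^2)$. Carath\'eodory's theorem for cones achieves $E(w)=0$ with $r\le\rho(\rho+1)/2$.

We call a selection \emph{$\epsilon$-universal} if
\begin{equation}\label{eq:univ}
\tilde G^{\circ q}\approx_\epsilon G^{\circ q}\qquad\text{for every integer }q\ge1 .
\end{equation}
Letting $q\to\infty$ on the diagonal shows that such a selection preserves the norm of every data point exactly.

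\subsection{Kernel Basics}\label{sec:kernels}
We call a real kernel \emph{isotropic} if it has a pointwise convergent expansion
\begin{equation}\label{eq:iso}
\kappa(x,x')=\sum_{q\ge0}a_q(\|x\|,\|x'\|)\,\ip x{x'}^q ,
\end{equation}
where each $a_q$ is a positive semidefinite kernel on $[0,\infty)$. Every continuous, orthogonally invariant kernel that is positive semidefinite in all dimensions has this form \citep[Theorem 4.4.1]{Benning25}. In particular the class contains the two families of \citet{Sch38,Sch42}. The first consists of the radial kernels $\int e^{-t\|x-x'\|^2}d\nu(t)$ with $\nu$ a finite positive measure, such as the Gaussian, Laplace and Mat\'ern kernels. For these, (\ref{eq:iso}) follows by expanding $e^{2t\ip x{x'}}$. The second consists of the power series in $\ip x{x'}$ with non-negative coefficients.

An $\epsilon$-universal selection satisfies $\tilde K\approx_\epsilon K$ for every isotropic kernel. Indeed, norms are preserved, so $K=\sum_qA_q\circ G^{\circ q}$ and $\tilde K=\sum_qA_q\circ\tilde G^{\circ q}$ with the same matrices $A_q\succeq0$. The Schur product theorem then applies to each term.

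\subsection{RLSC and Ridge Regression Basics}
For RLSC, let $T$ be a subset of the $n$ points with label vector $y$, and let $K_T$ be its kernel matrix. Take $\lambda\ge0$ such that $K_T+\lambda I$ is invertible. For a point $x$ let $k_x$ be the vector of kernel values between $x$ and $T$. The classification function and the posterior variance are
$$\hat y(x)=k_x^T(K_T+\lambda I)^{-1}y,\qquad v(x)=\kappa(x,x)-k_x^T(K_T+\lambda I)^{-1}k_x .$$
The predicted label is the sign of $\hat y(x)$. The case $\lambda=0$ is kernel interpolation.

For ridge regression in the fixed design setting, we observe $y=z+\omega\in\RR^n$, where $\omega$ has mean zero and covariance $\sigma^2I$. For $\lambda>0$ the estimate $K(K+n\lambda I)^{-1}y$ of $z$ has mean squared error
\begin{equation}\label{eq:risk}
\mathcal R(K)=\frac{\sigma^2}n\Tr\left(K^2(K+n\lambda I)^{-2}\right)+n\lambda^2\,\|(K+n\lambda I)^{-1}z\|^2 .
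\end{equation}

\subsection{Related Work}
The closest work is \citet{PD15}, which builds on the randomized method of \citet{Das07}. Both treat the linear kernel. For that kernel, ridge leverage scores later replaced the rank by the statistical dimension \citep{CMM17}. Combining BSS with the Schur product theorem handles polynomial kernels of degree $q$ with $O(\rho q^2/\epsilon^2)$ features. Selecting input features for a Gaussian kernel has been studied empirically, for example by \citet{Cer20}. We know of no earlier bound below Carath\'eodory's that is free of the degree, the bandwidth and the regularization.

Many methods approximate kernel matrices spectrally by other means. They include Nystr\"om sampling \citep{MM17}, random Fourier features \citep{Avr17}, tensor sketches \citep{Ahle20} and sampling of monomials \citep{WZ20}. These construct a new feature map for a given kernel, with the aim of saving time. They do not assert that the original kernel can be evaluated on a subset of the input coordinates.

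The discrepancy approach to sparsification is due to \citet{RR20}. We use the version with linear constraints of \citet{LWZ24}; see also \citet{Fri26}. Those results enforce constraints that are given to them. Our task is to prove that few constraints suffice. Sparsifiers that preserve the ordinary matrix powers of a random walk were introduced by \citet{AKM20}, and (\ref{eq:univ}) is an analogous requirement for entrywise powers.

Several of our techniques are borrowed. Lemma~\ref{lem:local} is a relative of the exponential de Finetti theorem \citep{Ren07,VY16}, in which the usual dependence on the dimension is replaced by a polylogarithmic dependence on $n$. Lemma~\ref{lem:cond} is the kind of estimate used to prove that theorem. For the standard identities on symmetric tensors see \citet{Har13}. Approximating the maximum of a polynomial by high moments follows \citet{Bar02}. We also use the exponential shifts of \citet{MPX13}, the heavy paths of \citet{ST83}, and a multiplicative weights walk in the style of \citet{LRR17}.

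\section{Our main tools}
\subsection{Partial Coloring with Linear Constraints}
The following is the only sparsification result that we import.

\begin{lemma}[{\citealp[Theorem 1.1]{LWZ24}}]\label{lem:lwz}
Let $A_1,\dots,A_m$ be positive semidefinite $\rho\times\rho$ matrices with $\sum_jA_j\preceq I$. Every subspace of $\RR^m$ of dimension at least $4m/5$ contains a vector $s\in[-1,1]^m$ that has $\Omega(m)$ entries equal to $\pm1$ and satisfies $\|\sum_js_jA_j\|\le16\sqrt{\rho/m}$.
\end{lemma}

\subsection{Reduction to First Order}
For a finite family $S$ of vectors in $\RR^\rho$ and $q\ge1$, define
$$V_q(S)=\mathrm{span}_{\mathbb C}\{x^{\otimes q}:x\in S\},\qquad
\beta_q(S,E)=\max_{f\in V_q(S),\ \|f\|\le1}|\ip f{E^{(1)}f}| .$$
Thus $\beta_q(S,E)$ is the norm of the compression of $E^{(1)}$ to $V_q(S)$. It is at most $\|E\|$. Since $V_{q+q'}(S)\subseteq V_q(S)\otimes V_{q'}(S)$, it is non-increasing in $q$. For $f=\sum_a\zeta_ax_a^{\otimes q}$ we have $\|f\|^2=\zeta^*G^{\circ q}\zeta$ and $\ip f{E^{(1)}f}=\zeta^*(\Delta\circ G^{\circ(q-1)})\zeta$. Hence
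\begin{equation}\label{eq:beta}
\pm\,\Delta\circ G^{\circ(q-1)}\preceq\beta_q(\XX,E)\,G^{\circ q}.
\end{equation}
So $q\beta_q(\XX,E)$ measures the first-order relative change of $G^{\circ q}$. A bound on this quantity for all $q$ also controls the higher-order terms.

\begin{lemma}\label{lem:first}
If $q\beta_q(\XX,E)\le\eta\le1/(4e)$ for all $q\ge1$, then $\tilde G^{\circ q}\approx_{4e\eta}G^{\circ q}$ for all $q\geq1$.
\end{lemma}
\begin{proof}
If $\pm A\preceq B$ and $\pm A'\preceq B'$, then $\pm A\circ A'\preceq B\circ B'$. This follows from the Schur product theorem and the identity
$$2(B\circ B'\pm A\circ A')=(B+A)\circ(B'\pm A')+(B-A)\circ(B'\mp A').$$
For $1\le j\le q$ write $q=q_1+\dots+q_j$ with integers $q_i\ge q/(2j)$. The matrix $\Delta^{\circ j}\circ G^{\circ(q-j)}$ is the Hadamard product of the $j$ matrices $\Delta\circ G^{\circ(q_i-1)}$. By (\ref{eq:beta}), $\pm\Delta^{\circ j}\circ G^{\circ(q-j)}\preceq(2j\eta/q)^jG^{\circ q}$. The binomial theorem and $\binom qj\le(eq/j)^j$ now give
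$$\pm(\tilde G^{\circ q}-G^{\circ q})\preceq\sum_{j\ge1}(2e\eta)^j\,G^{\circ q}\preceq4e\eta\,G^{\circ q}.\qedhere$$
\end{proof}

\subsection{Localization of Symmetric Tensors}
Contracting some factors of a symmetric tensor with $z$ forces the other factors towards $z$.

\begin{lemma}\label{lem:cond}
Let $k,m\geq1$, let $f\in\Sym^{k+m}\otimes\WW$, let $z$ be a unit vector, and put $T=I-\frac k{k+m}Q_z$. Then $C_z^kf=(T^{1/2})^{\otimes m}\phi$ for some $\phi$ with $\|\phi\|\le\|f\|$.
\end{lemma}
\begin{proof}
Let $f_e$ be the part of $f$ with exactly $e$ defects. It is an orthogonal sum of $\binom{k+m}e$ tensors of equal norm, one for each set of defect positions. The map $C_z^k$ annihilates those whose set meets the first $k$ positions, and it is isometric on the span of the others. Therefore
$$\|C_z^kf_e\|^2=\binom me\binom{k+m}e^{-1}\|f_e\|^2\le\Big(\frac m{k+m}\Big)^e\|f_e\|^2 .$$
The tensor $C_z^kf_e$ has exactly $e$ defects, so $T^{\otimes m}$ multiplies it by $(m/(k+m))^e$. Summing over $e$ gives $\|(T^{-1/2})^{\otimes m}C_z^kf\|^2\le\|f\|^2$.
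\end{proof}

Next, every element of $V_k(S)$ correlates with some tensor power. Because of cancellation, the vector $z$ below may be far from all the vectors of $S$.

\begin{lemma}\label{lem:overlap}
Put $\Gamma(n,k)=\exp(c_0\log^2(2nk))$ for a large enough $c_0$. If $|S|\le n$ and $f\in V_k(S)$, then
$$\|f\|\le\Gamma(n,k)\max_{z\in\HH,\ \|z\|=1}|\ip{z^{\otimes k}}f| .$$
\end{lemma}
\begin{proof}
Let $F\in\Sym^m$ be non-zero, and let $M_j$ be $F$ written as a $\rho^j\times\rho^{m-j}$ matrix. Suppose that a permutation $\pi$ of $2m$ factors moves exactly $j$ of the first $m$ factors to the last $m$ positions. By the symmetry of $F$ and the Cauchy--Schwarz inequality,
$$\ip{F\otimes F}{\pi(F\otimes F)}=\Tr\left((M_jM_j^*)^2\right)\ge\|F\|^4/\mathrm{rank}\,M_j .$$
Averaging over $\pi$ gives
\begin{equation}\label{eq:square}
\|\Pi(F\otimes F)\|^2\ge\|F\|^4/\max_j\mathrm{rank}\,M_j .
\end{equation}

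Associate with $F$ the polynomial $p_F(z)=\ip{\bar z^{\otimes m}}F$. The rank of $M_j$ is the dimension of the span of the partial derivatives of $p_F$ of order $j$. Assume $\|f\|=1$, and put $F_s=\Pi f^{\otimes s}$ and $N=nk$. Then $p_{F_s}=p_f^s$ and $F_{2s}=\Pi(F_s\otimes F_s)$. All derivatives of $p_f$ lie in the span of the polynomials $(x^Tz)^j$ with $x\in S$ and $0\le j\le k$. This span has dimension at most $N+1$. Every derivative of $p_f^s$ is a linear combination of products of $s$ of its elements. So the matrices $M_j$ of $F_s$ have rank at most $\binom{N+s}s$, and (\ref{eq:square}) gives
$$\frac1{2s}\log\|F_{2s}\|^2\ge\frac1s\log\|F_s\|^2-\frac1{2s}\log\binom{N+s}s .$$
The binomial coefficient is at most $(N+1)^s$, and for $s>N$ it is at most $(2es/N)^N$. The losses over $s=1,2,4,\dots$ therefore sum to $O(\log^2(2N))$. Hence $\|F_s\|^{1/s}\ge1/\Gamma(n,k)$ whenever $s$ is a power of two.

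On the other hand, the average of $(zz^*)^{\otimes sk}$ over the unit sphere of $\HH$ is $\Pi/\dim\Sym^{sk}$. Thus $\|F_s\|^2\le\dim\Sym^{sk}\cdot\max_{\|z\|=1}|p_f(z)|^{2s}$. The dimension grows polynomially in $s$. Take $2s$-th roots and let $s\to\infty$.
\end{proof}

We now decompose an arbitrary element of $V_{3k}(S)$ into pieces with few defects.

\begin{lemma}\label{lem:local}
Let $|S|\le n$ and $h=\dim V_k(S)\ge1$. There are unit vectors $z_1,\dots,z_h\in\HH$ with the following property. For every unit vector $f\in V_{3k}(S)$ there are $g_1,\dots,g_h\in V_k(S)\otimes\HH^{\otimes2k}$ such that
\begin{itemize}
\item[(i)] $\sum_i\ip{g_i}{Yg_i}=\ip f{Yf}$ for every operator $Y$ on the first $k$ factors;
\item[(ii)] $\ip{g_i}{(I+\frac1{24}Q_{z_i})^{\otimes k}g_i}\le2n^2\Gamma(n,k)^2$ for every $i$, the operator acting on the first $k$ factors.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a basis $e_1,\dots,e_h$ of $V_k(S)$, and choose unit vectors $z_1,\dots,z_h$ that maximize $|\det(\ip{z_i^{\otimes k}}{e_j})_{i,j}|$. The maximum is positive, because tensor powers span $\Sym^k$. Let $b_1,\dots,b_h\in V_k(S)$ satisfy $\ip{z_i^{\otimes k}}{b_j}=\delta_{ij}$. By Cramer's rule and maximality, $|\ip{z^{\otimes k}}{b_j}|\le1$ for all unit $z$. Lemma~\ref{lem:overlap} gives $\|b_j\|\le\Gamma(n,k)$. We abbreviate $P_i=P_{z_i}$ and $Q_i=Q_{z_i}$.

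A centered, circularly symmetric complex Gaussian vector $\xi$ with covariance $\Sigma$ satisfies $\mathbb E(\xi\xi^*)^{\otimes k}=k!\,\Sigma^{\otimes k}\Pi$. Take $\Sigma=I$. Let $\Omega_i$ be the event that $i$ is the first index maximizing $|\ip{z_i}\xi|$, and put
$$M_i=\frac1{k!}\,\mathbb E\left[1_{\Omega_i}(\xi\xi^*)^{\otimes k}\right].$$
Then $M_i\succeq0$ and $\sum_iM_i=\Pi$. View $f$ as an element of $V_k(S)\otimes V_k(S)\otimes V_k(S)$, and let $g_i$ be the result of applying $M_i^{1/2}$ to the third block. This gives (i).

To prove (ii), fix $i,j$ and put $\theta=\theta(z_i,z_j)$, $T_j=I-\frac13Q_j$ and $Z=\frac16(P_i-P_j)$. We have $1_{\Omega_i}\le\exp(\xi^*Z\xi)$. Multiplying the standard Gaussian density by this exponential gives $\det(I-Z)^{-1}$ times the Gaussian density with covariance $(I-Z)^{-1}$. Since $\det(I-Z)=1-\theta^2/36\ge1/2$, we obtain
$$M_i\preceq2\left((I-Z)^{-1}\right)^{\otimes k}.$$
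By (\ref{eq:angles}), and because $T_j^{-1}=I+\frac12Q_j$,
\begin{align*}
I-Z&=T_j+\tfrac16(Q_i+Q_j)\succeq(1+\theta^2/12)\,T_j,\\
I+\tfrac1{24}Q_i&\preceq(1+\theta^2/12)I+\tfrac1{12}Q_j\preceq(1+\theta^2/12)\,T_j^{-1}.
\end{align*}
The scalar factors cancel in the tensor product, so
\begin{equation}\label{eq:cancel}
H_i:=(I+\tfrac1{24}Q_i)^{\otimes k}\otimes M_i\preceq2\,(T_j^{-1})^{\otimes2k}\qquad\text{for all }i,j .
\end{equation}
Expand the middle block of $f$ in the basis $b_j$. The coefficient of $b_j$ is the tensor $f_j=C_{z_j}^kf$ on the two outer blocks. Lemma~\ref{lem:cond} with $m=2k$ and (\ref{eq:cancel}) give $\|H_i^{1/2}f_j\|\le\sqrt2$. With $H_i$ acting on the outer blocks, it follows that $\|H_i^{1/2}f\|\le\sqrt2\sum_j\|b_j\|\le\sqrt2\,n\,\Gamma(n,k)$. Squaring gives (ii).
\end{proof}

\section{Theory}
We begin with three lemmas. The first controls a single degree. The other two reduce all degrees to a short explicit list.

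\begin{lemma}\label{lem:one}
Let $S$ be a family of at most $n$ vectors in $\RR^\rho$, let $q\ge1$, and put $\ell=\lceil\log(4nq)\rceil$. There is a subspace of the real symmetric $\rho\times\rho$ matrices, of codimension $O(|S|\ell)$, on which
$$q\beta_q(S,E)=O(\ell^3)\,\|E\| .$$
\end{lemma}

The idea is as follows. On a piece localized near $z$, and with $\ip z{Ez}=0$, the main error comes from the contraction $C_{Ez}$. Forcing one linear combination of products of contractions to vanish on $V_k(S)$ costs only $|S|$ complex equations. We choose such combinations so that on each piece a single term dominates, and that term must then be small.

\begin{proof}
Put $k=\lfloor q/3\rfloor$ and $D=200\ell$. Choose $L=\lceil c_1\ell^2\rceil$ so large that
\begin{equation}\label{eq:L}
2n^2\Gamma(n,q)^2(25/24)^{-L}\le e^{-2D^2}.
\end{equation}
If $k<2L$, then $q=O(\ell^2)$ and the bound $\beta_q\le\|E\|$ suffices. The case $V_k(S)=0$ is also trivial. Otherwise put $p=\lfloor k/(2L)\rfloor$ and $\delta=p^{-1/2}$, so that $2L/k\le\delta^2\le4L/k$. Let $z_1,\dots,z_h$, with $h\le|S|$, be given by Lemma~\ref{lem:local}. Write $a_{ij}=|\ip{z_i}{z_j}|$ and $\theta_{ij}=\theta(z_i,z_j)$.

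\medskip\noindent\emph{Step 1: the constraints.}
Call $\gamma\in[0,D^2/10]^h$ \emph{good for $i$} if there is an index $c$ such that
\begin{equation}\label{eq:win}
e^{\gamma_c}a_{ic}^p\ge e^{10D}\,e^{\gamma_j}a_{ij}^p\qquad\text{for all }j\ne c .
\end{equation}
Let the $\gamma_j$ be independent exponential variables of mean $20D$. Fix $c$ and condition on the other coordinates. By the memoryless property, the probability of (\ref{eq:win}) is at least $e^{-1/2}$ times the probability that $c$ maximizes $e^{\gamma_j}a_{ij}^p$. These events (\ref{eq:win}) are disjoint for different $c$, so one of them occurs with probability at least $e^{-1/2}$. Some $\gamma_j$ exceeds $D^2/10=20D\ell$ with probability at most $ne^{-\ell}\le1/4$. Hence $\gamma$ is good for $i$ with probability at least $1/3$. As $n(2/3)^{3\ell}<1$, there is a set $\mathcal G$ of at most $3\ell$ vectors that contains a good vector for every $i$. For each $i$ fix one, and let $c(i)$ be its index $c$. We impose the following $O(|S|\ell)$ linear equations on $E$:
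\begin{align}
\ip{z_i}{Ez_i}=\ip{z_{c(i)}}{Ez_i}&=0&&(1\le i\le h),\label{eq:con1}\\
\sum_je^{\gamma_j}\ip{z_j}x^p\ip{z_j}{Ex}&=0&&(x\in S,\ \gamma\in\mathcal G).\label{eq:con2}
\end{align}

Let $E$ satisfy them, with $\|E\|\le1$. Let $f\in V_{3k}(S)$ be a unit vector, and let $g_i$ be as in Lemma~\ref{lem:local}. Then $\sum_i\|g_i\|^2=1$. Let $\hat g_i$ be the part of $g_i$ with at most $L$ defects with respect to $z_i$ among the first $k$ factors. It is symmetric in these factors. By (ii) and (\ref{eq:L}),
\begin{equation}\label{eq:trunc}
\|g_i-\hat g_i\|\le e^{-D^2}.
\end{equation}
We will prove that
\begin{equation}\label{eq:goal}
\|C_{Ez_i}\hat g_i\|\le2D\delta^2\|\hat g_i\|+4ne^{-2D}.
\end{equation}

\medskip\noindent\emph{Step 2: contractions of a localized tensor.}
Let $u\in\Sym^m\otimes\WW$, with $m\ge k/2$, have at most $L$ defects with respect to $z_i$. By symmetry,
\begin{equation}\label{eq:Q}
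\|Q_{z_i}^{(1)}u\|^2\le(L/m)\|u\|^2\le\delta^2\|u\|^2 .
\end{equation}
Consequently
\begin{equation}\label{eq:contr}
(1-\delta^2)\|u\|\le\|C_{z_i}u\|\le\|u\|,\qquad \|C_vu\|\le\delta\|v\|\|u\|\quad\text{for }v\perp z_i .
\end{equation}
Since $Ez_i\perp z_i$, this already proves (\ref{eq:goal}) when $D\delta>1/2$. Assume in the rest of Steps 2 and 3 that $D\delta\le1/2$.

Splitting $z_j$ into its components along and orthogonal to $z_i$, we get
$$\left(a_{ij}(1-\delta^2)-\theta_{ij}\delta\right)\|u\|\le\|C_{z_j}u\|\le(a_{ij}+\theta_{ij}\delta)\|u\| .$$
If $\theta_{ij}\le D\delta$, then $a_{ij}\ge1/2$, and both factors lie between $a_{ij}(1-3D\delta^2)$ and $a_{ij}(1+2D\delta^2)$. Here $3D\delta^2\le1/2$. If $\theta_{ij}>D\delta$, the upper factor is at most $1-\theta_{ij}^2/2+\theta_{ij}^2/D\le1-D^2\delta^2/4$. Every contraction preserves symmetry and the property of having at most $L$ defects. As $k-p\ge k/2$, we may iterate $p=\delta^{-2}$ times starting from order $m=k-1$. For such $u$ this yields
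\begin{align}
e^{-6D}a_{ij}^p\|u\|\le\|C_{z_j}^pu\|&\le e^{2D}a_{ij}^p\|u\|&&\text{if }\theta_{ij}\le D\delta,\label{eq:near}\\
\|C_{z_j}^pu\|&\le e^{-D^2/4}\|u\|&&\text{if }\theta_{ij}>D\delta.\label{eq:far}
\end{align}

\medskip\noindent\emph{Step 3: one term dominates.}
Let $\gamma$ be the good vector fixed for $i$, let $c=c(i)$, and put $W=e^{\gamma_c}a_{ic}^p$. Since $a_{ii}=1$, we have $W\ge1$. Thus $e^{-p\theta_{ic}^2/2}\ge a_{ic}^p\ge e^{-D^2/10}$, which implies $\theta_{ic}\le D\delta$. Consider the operator
$$\Psi=\sum_je^{\gamma_j}C_{z_j}^pC_{Ez_j}.$$
By (\ref{eq:con2}) it annihilates $x^{\otimes k}$ for every $x\in S$, so $\Psi g_i=0$. By (\ref{eq:trunc}),
$$\|\Psi\hat g_i\|\le ne^{D^2/10}e^{-D^2}\le nWe^{-8D}.$$
Apply (\ref{eq:near}) and (\ref{eq:far}) to $u=C_{Ez_j}\hat g_i$, which has norm at most one. Each term of $\Psi\hat g_i$ with $j\ne c$ has norm at most $We^{-8D}$. For $\theta_{ij}\le D\delta$ this uses (\ref{eq:win}), and otherwise it uses $e^{D^2/10-D^2/4}\le e^{-8D}$. The term $j=c$ has norm at least $We^{-6D}\|C_{Ez_c}\hat g_i\|$. Therefore
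$$\|C_{Ez_c}\hat g_i\|\le2ne^{-2D}.$$
Write $z_c=\alpha z_i+v$ with $v\perp z_i$. Then $|\alpha|\ge1/2$ and $\|v\|\le D\delta$. By (\ref{eq:con1}), $Ev\perp z_i$, so (\ref{eq:contr}) gives $\|C_{Ev}\hat g_i\|\le D\delta^2\|\hat g_i\|$. Now (\ref{eq:goal}) follows from $\bar\alpha\,C_{Ez_i}=C_{Ez_c}-C_{Ev}$.

\medskip\noindent\emph{Step 4: summation.}
Since $\ip{z_i}{Ez_i}=0$, we have $E=Q_{z_i}EQ_{z_i}+P_{z_i}E+EP_{z_i}$. By (\ref{eq:Q}) and (\ref{eq:goal}),
$$|\ip{\hat g_i}{E^{(1)}\hat g_i}|\le\delta^2\|\hat g_i\|^2+2\|\hat g_i\|\,\|C_{Ez_i}\hat g_i\|\le5D\delta^2\|g_i\|^2+8ne^{-2D}.$$
Replacing $\hat g_i$ by $g_i$ changes the left side by at most $2e^{-D^2}$. Summing over $i$ and using Lemma~\ref{lem:local}(i), we conclude that
$$\beta_q(S,E)\le\beta_{3k}(S,E)\le5D\delta^2+8n^2e^{-2D}+2ne^{-D^2}=O(\ell^3/q).\qedhere$$
\end{proof}

For very large $q$ the data break into clusters that hardly interact. The next lemma quantifies this without any conditioning assumption.

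\begin{lemma}\label{lem:cluster}
Let $m\ge1$, and let $\CC$ and $\CC'$ be families of unit vectors with $|\CC|+|\CC'|\le n$.
\begin{itemize}
\item[(a)] Suppose $q\ge nm$ and $\theta(x,x')\ge t$ for all $x\in\CC$, $x'\in\CC'$. Then unit vectors $f\in V_q(\CC)$ and $f'\in V_q(\CC')$ satisfy $|\ip f{f'}|\le ne^{-mt^2/4}$.
\item[(b)] Suppose $q\ge nm+2$, $\|z\|=1$, and $\theta(x,z)\le t$ for all $x\in\CC$. Then every unit vector $f\in V_q(\CC)$ satisfies $\ip f{Q_z^{(1)}Q_z^{(2)}f}\le n(4/m+2t^2)^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Assign disjoint blocks of $m$ tensor positions to the members of the families. In (b), avoid the first two positions. Let $Z_x$ be $P_x^{\otimes m}$ acting on the block of $x$. These projections commute. The projection $Z_\CC=I-\prod_{x\in\CC}(I-Z_x)$ fixes $x^{\otimes q}$ for each $x\in\CC$, so it fixes $V_q(\CC)$ pointwise. Also $Z_\CC\preceq\sum_{x\in\CC}Z_x$.

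(a) We have $|\ip f{f'}|^2\le\|Z_\CC Z_{\CC'}f'\|^2\le\sum_{x,x'}\|C_{x'}^mC_x^mf'\|^2$. By Lemma~\ref{lem:cond} with $k=m$, each term is at most $\ip{x'}{(I-\frac12Q_x)x'}^m\le e^{-mt^2/2}$.

(b) The projection $Y=Q_z\otimes Q_z$ on the first two positions commutes with all $Z_x$. Hence $\ip f{Yf}\le\sum_{x\in\CC}\ip f{YZ_xf}$. Apply Lemma~\ref{lem:cond} to the block of $x$ together with the first two positions, so that $T=I-\frac m{m+2}Q_x$. The term for $x$ is at most $\|T^{1/2}Q_zT^{1/2}\|^2$. By (\ref{eq:angles}), $\|T^{1/2}Q_zT^{1/2}\|\le4/m+2t^2$.
\end{proof}

We now construct a certificate of universality that can be computed efficiently. Discarding zero points and rescaling the others does not change $V_q(\XX)$. So in this construction, and in the next proof, we take the $x_a$ to be unit vectors.

For $t\ge0$, a \emph{$t$-cluster} is a connected component of the graph that joins $a$ and $b$ when $\theta(x_a,x_b)<t$. The distinct clusters, over all $t$, form a rooted tree under inclusion. Its leaves are the single points and its root is the whole set. The \emph{leader} of a leaf is its point, and the leader of any other cluster is the leader of a largest child. Let $S_a$ be the largest cluster whose leader is $a$. On the way from a leaf to the root, the leader changes only when the cluster size at least doubles. Hence
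\begin{equation}\label{eq:heavy}
\sum_a|S_a|\le n(1+\log_2n).
\end{equation}
Put $J=6400\,n^9$ and
$$S_a'=(Q_{x_a}x_b)_{b\in S_a},\qquad \LL_0=\{E:\ip{x_a}{Ex_b}=0\text{ for all }a\text{ and all }b\in S_a\}.$$
Let $G_a$ and $\Delta_a$ be the matrices in (\ref{eq:E}) for the family $S'_a$. Let $B(E)$ be the block diagonal matrix with blocks $\pm E$ and
$$\pm\,k\,(G_a^{\circ k})^{+/2}\left(\Delta_a\circ G_a^{\circ(k-1)}\right)(G_a^{\circ k})^{+/2},$$
for all $a$ and all $k\in\{1,2,4,\dots\}$ with $k\le J$. Here $+/2$ denotes the square root of the pseudoinverse. The displayed block has norm $k\beta_k(S_a',E)$. The map $B$ is linear, $B(E)$ is symmetric of order $O(n\log^2n)$, and
$$\|E\|\le\|B(E)\|=\lambda_{\max}(B(E))\le J\|E\| .$$

\begin{lemma}\label{lem:cert}
If $E\in\LL_0$, then $q\beta_q(\XX,E)\le9\|B(E)\|$ for all $q\ge1$. In particular, if $E\in\LL_0$ and $\|B(E)\|\le\epsilon/100$, then (\ref{eq:univ}) holds.
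\end{lemma}
\begin{proof}
The second claim follows from the first and Lemma~\ref{lem:first}, as $36e<100$. For the first, scale so that $\|B(E)\|=1$. By monotonicity, $j\beta_j(S_a',E)\le2$ for all $j\le J$. Also $\beta_j(S'_a,E)\le1$ for all $j$. Write $\beta_q=\beta_q(\XX,E)$.

Let $\CC$ be a cluster with leader $a$, so that $a\in\CC\subseteq S_a$. For $b\in\CC$ write $x_b=\alpha_bx_a+x_b'$ with $x'_b\perp x_a$. Since $E\in\LL_0$, we have $\ip{x_b}{Ex_c}=\ip{x'_b}{Ex'_c}$ for $b,c\in\CC$. Let $f=\sum_{b\in\CC}\zeta_bx_b^{\otimes q}$ be a unit vector, and put
$$f_j=\sum_{b\in\CC}\zeta_b\alpha_b^{q-j}(x_b')^{\otimes j},\qquad\pi_j=\binom qj\|f_j\|^2 .$$
Then $f_j\in V_j(S_a')$ for $j\geq1$. The number $\pi_j$ is the squared norm of the part of $f$ with exactly $j$ defects with respect to $x_a$, so $\sum_j\pi_j=1$. Expanding $\ip{x_b}{x_c}^{q-1}=(\alpha_b\alpha_c+\ip{x'_b}{x'_c})^{q-1}$ gives
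\begin{equation}\label{eq:within}
q\,|\ip f{E^{(1)}f}|=\Big|\sum_{j\ge1}j\binom qj\ip{f_j}{E^{(1)}f_j}\Big|\le2+\sum_{j>J}j\pi_j .
\end{equation}
Taking $\CC$ to be the root shows that $q\beta_q\le2$ for $q\le J$.

Now let $q>J$ be a power of two. Put $m=\lfloor q/(2n)\rfloor\ge q/(4n)$ and $t^2=8n/m$, and consider the $t$-clusters. Each lies within distance $nt$ of its leader. For $f$ as above, Lemma~\ref{lem:cluster}(b) gives
$$\sum_jj(j-1)\pi_j=q(q-1)\ip f{Q_{x_a}^{(1)}Q_{x_a}^{(2)}f}\le q^2n\,(20n^3/m)^2\le J .$$
Thus $\sum_{j>J}j\pi_j\le1$, and (\ref{eq:within}) gives $q\beta_q(\CC,E)\le3$ for every $t$-cluster $\CC$.

Let $\Pi_\CC$ be the orthogonal projection onto $V_{q/2}(\CC)$. For distinct $t$-clusters, Lemma~\ref{lem:cluster}(a) gives $\|\Pi_\CC\Pi_{\CC'}\|\le\mu$, where $\mu=ne^{-2n}\le1/(9n)$. Also $\|\Pi_\CC E^{(1)}\Pi_{\CC'}\|\le\beta_{q/2}$. Write an arbitrary $f\in V_q(\XX)$ as $\sum_\CC f_\CC$ with $f_\CC\in V_q(\CC)$. Each $f_\CC$ is fixed by $\Pi_\CC\otimes\Pi_\CC$, so for $\CC\ne\CC'$,
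$$|\ip{f_\CC}{f_{\CC'}}|\le\mu\|f_\CC\|\|f_{\CC'}\|,\qquad|\ip{f_\CC}{E^{(1)}f_{\CC'}}|\le\mu\,\beta_{q/2}\|f_\CC\|\|f_{\CC'}\| .$$
It follows that $\|f\|^2\ge\frac89\sum_\CC\|f_\CC\|^2$ and $q|\ip f{E^{(1)}f}|\le(3+\frac19q\beta_{q/2})\sum_\CC\|f_\CC\|^2$. Hence
$$q\beta_q\le\frac{27}8+\frac14\cdot\frac q2\,\beta_{q/2}.$$
By induction $q\beta_q\le9/2$ for all powers of two. By monotonicity $q\beta_q\le9$ for all $q$.
\end{proof}

\subsection{Our Main Theorems on Kernel Matrices}
The first theorem is the stability result for Hadamard powers.

\begin{theorem}\label{thm:stable}
For any $n$ points in $\RR^\rho$ there is a subspace $\LL\subseteq\LL_0$, of codimension $O(n\log^3n)$ in the real symmetric $\rho\times\rho$ matrices, and a number $\Lambda=O(\log^3n)$ such that $\|B(E)\|\le\Lambda\|E\|$ for all $E\in\LL$. Consequently, if $E\in\LL$ and $\|E\|\le\epsilon/(100\Lambda)$, then
$$(1-\epsilon)G^{\circ q}\preceq\tilde G^{\circ q}\preceq(1+\epsilon)G^{\circ q}\qquad\text{for all }q\ge1 .$$
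\end{theorem}
\begin{proof}
Intersect $\LL_0$ with the subspaces given by Lemma~\ref{lem:one} for all families $S_a'$ and all powers of two $k\le J$. There are $O(\log n)$ such degrees, and $\ell=O(\log n)$ for each. By (\ref{eq:heavy}) the total codimension is $O(\log^2n)\sum_a|S_a|=O(n\log^3n)$. On the intersection every block of $B(E)$ has norm $O(\log^3n)\|E\|$. Lemma~\ref{lem:cert} gives the last assertion.
\end{proof}

The subspace $\LL$ depends on the maximizers in Lemma~\ref{lem:local}, which we do not know how to compute efficiently. Algorithm 1 does not need them. It uses only $\LL_0$ and $B$, and the existence of $\LL$ guarantees that each of its steps is small. In running times we count real arithmetic operations, scalar functions and symmetric eigendecompositions as exact.

\begin{figure}[!htb]
\begin{framed}
\noindent\textbf{Input:} $X\in\RR^{d\times n}$ and $\epsilon\in(0,1/2]$.\\
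\textbf{Output:} A selection $w\in[0,\infty)^d$.
\begin{enumerate}
\item Compute $U$, $\LL_0$ and $B$. Set $w=(1,\dots,1)$ and $r_0=c_2(n\log^3n+\rho\log^7n/\epsilon^2)$.
\item \textbf{while} the support of $w$ has size $m>r_0$ \textbf{do}
\begin{enumerate}
\item For vectors $s$ indexed by the support, define $A(s)=\sum_js_jw_ju_ju_j^T$ and $B_s=B(A(s))$. Set $s=0$ and $\alpha=(m/(\rho\log^5n))^{1/2}$.
\item \textbf{while} $F=\{j:|s_j|<1\}$ has more than $m/2$ elements \textbf{do}
\begin{itemize}
\item Let $M=\exp(\alpha B_s)$. Among the unit vectors $v$ supported on $F$ with $v\perp s$ and $A(v)\in\LL_0$, find one that minimizes $\Tr(MB_v^2)$. Choose its sign so that $\Tr(MB_v)\le0$.
\item Replace $s$ by $s+\tau v$, where $\tau$ is the largest number with $\|s+\tau v\|_\infty\le1$ and $\alpha\tau\|B_v\|\le1$.
\end{itemize}
\item If $s$ has more entries $+1$ than $-1$, replace $s$ by $-s$. Replace each $w_j$ in the support by $(1+s_j)w_j$.
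\end{enumerate}
\item Return $w$.
\end{enumerate}
\end{framed}
\centerline{\textbf{Algorithm 1:} Universal feature selection}
\end{figure}

\begin{theorem}\label{thm:main}
Let $X\in\RR^{d\times n}$ have rank $\rho$. For a large enough $c_2$, Algorithm 1 runs in deterministic polynomial time and returns an $\epsilon$-universal selection of
$$r=O\left(n\log^3n+\rho\log^7n/\epsilon^2\right)$$
features. For this selection, $(1-\epsilon)K\preceq\tilde K\preceq(1+\epsilon)K$ holds for every isotropic kernel. An $\epsilon$-universal selection also exists with $\log^6n$ in place of $\log^7n$.
\end{theorem}
\begin{proof}
The weights stay non-negative, and $E(w)$ stays in $\LL_0$. We show by induction over the rounds of step 2 that $\|B(E(w))\|\le\epsilon/100$. Lemma~\ref{lem:cert} and Section~\ref{sec:kernels} then give the guarantee. Initially $E(w)=0$. At the start of any round, the induction hypothesis gives $\sum_jw_ju_ju_j^T\preceq2I$.

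Consider one iteration of step 2(b). The vectors $v\in\RR^F$ with $v\perp s$ and $A(v)\in\LL$ form a subspace of codimension $O(n\log^3n)$. This is at most $|F|/5$ when $c_2$ is large. Apply Lemma~\ref{lem:lwz} to this subspace and the matrices $\frac12w_ju_ju_j^T$, $j\in F$. We get a vector $v_0$ with $\|v_0\|^2=\Omega(m)$ and $\|A(v_0)\|=O(\sqrt{\rho/m})$. The unit vector $v_0/\|v_0\|$ is feasible for the minimization. By Theorem~\ref{thm:stable}, the minimizer $v$ therefore satisfies
$$\Tr(MB_v^2)\le\chi\,\Tr M,\qquad\text{where }\chi=O(\rho\log^6n/m^2).$$
For a symmetric $Z$ with $\|Z\|\le1$ we have $e^Z\preceq I+Z+Z^2$. By the Golden--Thompson inequality,
$$\Tr\,e^{\alpha B_{s+\tau v}}\le\Tr\left(Me^{\alpha\tau B_v}\right)\le(1+\alpha^2\tau^2\chi)\,\Tr\,e^{\alpha B_s}.$$
Each iteration increases $\|s\|^2$ by $\tau^2$, so the values $\tau^2$ in one round sum to at most $m$. The trace starts at $O(n\log^2n)$. At the end of the round we thus have
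\begin{equation}\label{eq:round}
\|B_s\|\le\frac{O(\log n)}\alpha+\alpha m\chi=O\left(\sqrt{\rho\log^7n/m}\right).
\end{equation}
Step 2(c) adds $A(s)$ to $E(w)$ and removes at least a quarter of the support. The bounds (\ref{eq:round}) for all rounds so far are dominated by a geometric series, and their sum is $O(\sqrt{\rho\log^7n/r_0})$. This is at most $\epsilon/100$ for large $c_2$, which completes the induction.

There are $O(\log d)$ rounds. Since $\|B_v\|\le2J$, each iteration of step 2(b) either removes an index from $F$ or has $\tau\ge1/(2\alpha J)$. So a round has at most $m+4\alpha^2J^2m$ iterations. Each iteration minimizes a quadratic form over the unit sphere of a subspace, which is an eigenvector computation. The running time is therefore polynomial.

For the existence statement, put $\log^6n$ in the definition of $r_0$ and replace step 2(b) by one application of Lemma~\ref{lem:lwz} in the subspace $\{s:A(s)\in\LL\}$. Each round removes a constant fraction of the support, and Theorem~\ref{thm:stable} gives $\|B_s\|=O(\sqrt{\rho\log^6n/m})$. The same summation applies.
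\end{proof}

The proof uses only that the matrices $u_ju_j^T$ are positive semidefinite and sum to $I$. The same bounds therefore hold for the number of selected groups, when features come in groups that must share one weight.

\subsection{Our Main Theorem on RLSC}
In the next theorem the test points are among the $n$ unlabeled points given to the selection step. Some restriction on test points is unavoidable, since a point supported on the discarded features is mapped to the origin.

\begin{theorem}\label{thm:rlsc}
Fix an $\epsilon$-universal selection. Take any isotropic kernel, any training set $T$ among the $n$ points, any labels $y$, and any $\lambda\ge0$ for which $A=K_T+\lambda I$ is invertible. Let $\tilde y$ and $\tilde v$ be the classification function and the posterior variance computed from the reduced data. Then every one of the remaining points $x$ satisfies
$$|\tilde y(x)-\hat y(x)|\le2\epsilon\sqrt{v(x)}\sqrt{y^TA^{-1}y},\qquad|\tilde v(x)-v(x)|\le\epsilon\,v(x).$$
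\end{theorem}
\begin{proof}
Let $H=\left(\begin{smallmatrix}A&k_x\\k_x^T&\kappa(x,x)\end{smallmatrix}\right)$, and define $\tilde A$ and $\tilde H$ in the same way from the reduced data. Then $\tilde H\approx_\epsilon H$ and $\tilde A\approx_\epsilon A$. The number $v(x)$ is the minimum of $c^THc$ over the vectors $c$ with last entry $1$, which proves the second claim.

Let $c=(-A^{-1}k_x,\,1)$ be the minimizer, and put $b=(\tilde A^{-1}y,\,0)$. Then $c^THb=0$ and $c^T\tilde Hb=\tilde y(x)-\hat y(x)$. Hence
$$|\tilde y(x)-\hat y(x)|=|c^T(\tilde H-H)b|\le\epsilon\sqrt{c^THc}\,\sqrt{b^THb}.$$
Finally, $c^THc=v(x)$ and $b^THb=y^T\tilde A^{-1}A\tilde A^{-1}y\le(1-\epsilon)^{-2}y^TA^{-1}y$.
\end{proof}

In particular, the predicted label is unchanged wherever the margin $|\hat y(x)|$ exceeds the stated bound.

\subsection{Our Main Theorem on Ridge Regression}
\begin{theorem}\label{thm:risk}
Fix an $\epsilon$-universal selection. For every isotropic kernel, every $\lambda>0$ and every $z\in\RR^n$,
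$$\sqrt{\mathcal R(\tilde K)}\le(1+\epsilon)\sqrt{\mathcal R(K)}+2\epsilon\sqrt{\lambda\,z^T(K+n\lambda I)^{-1}z}.$$
\end{theorem}
\begin{proof}
Each eigenvalue of $\tilde K$ is at most $1+\epsilon$ times the corresponding eigenvalue of $K$. So the square root of the first term of (\ref{eq:risk}) grows by a factor of at most $1+\epsilon$. Put $A=K+n\lambda I$ and $\tilde A=\tilde K+n\lambda I$. From $\tilde A\approx_\epsilon A$ we get $\tilde A^{-1}-A^{-1}=A^{-1/2}ZA^{-1/2}$ with $\|Z\|\le2\epsilon$. As $\|A^{-1/2}\|\le(n\lambda)^{-1/2}$,
$$\sqrt n\,\lambda\|\tilde A^{-1}z\|\le\sqrt n\,\lambda\|A^{-1}z\|+2\epsilon\sqrt{\lambda\,z^TA^{-1}z}.$$
The triangle inequality in $\RR^2$ combines the two estimates.
\end{proof}

If $z$ lists the values of a function $f^*$ in the reproducing kernel Hilbert space of $\kappa$, the additive term is at most $2\epsilon\sqrt\lambda\,\|f^*\|_\kappa$. If instead $z$ is random with mean zero and covariance $\sigma^2K/(n\lambda)$, then $\mathcal R(K)$ and $\lambda z^TA^{-1}z$ both have expectation $\sigma^2\Tr(KA^{-1})/n$. In that case Minkowski's inequality gives the purely relative bound $\mathbb E\,\mathcal R(\tilde K)\le(1+3\epsilon)^2\,\mathbb E\,\mathcal R(K)$.

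\section{Lower Bounds on Synthetic Data}
We report no numerical experiments. In this section we analyze two synthetic datasets exactly.

\subsection{Arbitrary Feature Selection Methods}
The term $\rho/\epsilon^2$ below comes from the complete graph, the standard hard instance for spectral sparsification \citep{BSS12}. The term $n$ is special to non-linear kernels. It shows that a number of features proportional to the rank is no longer enough.

\begin{theorem}\label{thm:lower}
For $1\le\rho<n$ there is a dataset of $n$ points and rank $\rho$ for which every $\epsilon$-universal selection has $\Omega(\min\{\rho^2,\,n+\rho/\epsilon^2\})$ features.
\end{theorem}
\begin{proof}
Let $\nu=\rho+1$, and index the $d=\binom\nu2$ features by the pairs $i<j\le\nu$. For $b\in\RR^\nu$ let $x(b)$ be the point with features $b_i-b_j$. Take the $\nu$ points $x(e_i)$, where $e_i$ is the standard basis. Add the points $x(e_i+e_j)$ for $\min\{n-\nu,d\}$ distinct pairs, and repeat points if needed to reach $n$. The rank is $\rho$, so $r\ge\rho$.

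A universal selection preserves all norms. For each added pair it therefore preserves the inner product of $x(e_i)$ and $x(e_j)$. That inner product is $-1$ before selection and $-w_{ij}$ afterwards, so $w_{ij}=1$. Together with $r\ge\rho$, this gives $r=\Omega(\min\{\rho^2,n\})$.

On the first $\nu$ points the Gram matrix is $\nu I-\mathbf 1\mathbf 1^T$. The corresponding block of $\Delta$ thus has spectral norm at most $\epsilon\nu$, and its Frobenius norm gives $2\sum_{i<j}(w_{ij}-1)^2\le\epsilon^2\nu^3$. Preservation of the norms gives $\sum_{i<j}w_{ij}=d$. By the Cauchy--Schwarz inequality, $\sum_{i<j}(w_{ij}-1)^2\ge d^2/r-d$. Hence
$$r\ge\frac{d^2}{d+\epsilon^2\nu^3/2}=\Omega(\min\{\rho^2,\rho/\epsilon^2\}).$$
The larger of the two bounds proves the theorem.
\end{proof}

\subsection{Leverage-Score Sampling}\label{sec:lev}
Leverage-score sampling draws $r$ features independently with probabilities $p_j=\|u_j\|^2/\rho$. Each draw of feature $j$ adds $1/(rp_j)$ to $w_j$.

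\begin{theorem}\label{thm:lev}
Let $n\ge3$ and let $d$ be even. There are $n$ points in $\RR^d$ and a Gaussian kernel for which leverage-score sampling needs $\Omega(n^2/\epsilon^2)$ draws to achieve $\tilde K\approx_\epsilon K$ with probability greater than $1/2$.
\end{theorem}
\begin{proof}
Let $b$ and $b'$ be the normalized indicator vectors of the two halves of the features. Take the points $0,b,2b,\dots,(n-2)b$ and $b'$. All $p_j$ are equal. Sampling multiplies the squared distances among the first $n-1$ points by $\vartheta=2Z/r$, where $Z$ is binomial with parameters $r$ and $1/2$.

Let $\zeta$ have entry $(-1)^a\binom{n-2}a$ at the point $ab$, and entry zero at $b'$. For the kernel $e^{-t\|x-x'\|^2}$ and a standard real Gaussian variable $g$,
$$\zeta^TK\zeta=\varphi(t):=\mathbb E\,\big|1-e^{i\sqrt{2t}\,g}\big|^{2(n-2)},\qquad\zeta^T\tilde K\zeta=\varphi(\vartheta t).$$
As $t\to0$, the ratio $\varphi(t)/t^{n-2}$ tends to a positive limit. So $\varphi(\vartheta t)/\varphi(t)\to\vartheta^{n-2}$ uniformly for $\vartheta\in[0,2]$. Fix $t>0$ such that the difference is at most $\epsilon/2$. Then $\tilde K\approx_\epsilon K$ forces $|\vartheta^{n-2}-1|\le3\epsilon/2$, and hence $|Z-r/2|=O(r\epsilon/n)$.

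If $r$ is at most a small enough constant times $n^2/\epsilon^2$, this implies $|Z-r/2|\le\sqrt r/8$. For $r<16$ this event requires $Z=r/2$, which has probability at most $1/2$. For $r\ge16$ it contains at most $\sqrt r/2$ values of $Z$, each of probability at most $1/\sqrt r$.
\end{proof}

\section{Conclusion}
One set of nearly linearly many rescaled features, chosen deterministically and without labels, preserves every isotropic kernel matrix of a dataset to relative error $\epsilon$. This answers the question of \citet{PD15} for these kernels, and the number of features is determined up to logarithmic factors in terms of $n$, $\rho$ and $\epsilon$. Three questions remain. We do not know whether $O(n/\epsilon^2)$ features suffice. Our running time bound is a polynomial of high degree, and a fast algorithm would be needed for practical use. Finally, our guarantees cover the points seen by the selection step, and it would be useful to extend them to fresh points from the same distribution.

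\end{document}
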